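\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Ce}{\Cc_{\mathrm{eff}}}
\newcommand{\Ci}{\Cc_{i.i.d}}

\begin{document}
\title{Efficient Codes against Data Modification Attacks:\\Non-Communicating Foreseer Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct polynomial-time codes for a transmitter and a receiver connected by $n_r\ge2$ noisy routes, $n_a$ of which are attacked by ``foreseer'' adversaries. Each adversary has unlimited computing power, reads the whole word on its route, and modifies it subject to a hard distortion limit $D$. The adversaries do not communicate during the transmission. The message is uniform, the encoder has private coins, and no key is shared with the receiver. At block length $n$, our codes are explicit, have error probability $O(1/n)$, and are encoded and decoded in $O(n^3)$ steps. On identical routes they achieve the capacity, and lose no rate relative to memoryless adversaries, in the following cases: (i) arbitrary finite alphabets and distortion measures, if $2n_a<n_r$; (ii) binary erasing attacks, if $n_a<n_r$ and $D<1$, or if $n_a=n_r$ and $D<1/2$; (iii) binary replacement attacks, if $n_a<n_r$ and $D<1/2$, or if $n_a=n_r\ge4$ and $D<1/4$. For replacement attacks on all of two or three routes, we need $D\le0.15$ or $D\le0.24$, respectively. In particular, on four noiseless binary routes, all attacked, the rate $1-H(D)$ per bit is efficiently achievable for every $D<1/4$. Beyond $1/4$ the capacity is zero.
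\end{abstract}

\section{Introduction}
An adversary that reads a codeword before modifying it is much harder to handle than noise. Suppose it flips a fraction $D$ of the bits. The best rate is then unknown, and for $0<D<1/4$ it is strictly below the rate $1-H(D)$ that random flips allow. In a network, however, a Transmitter (Tx) can spread its codeword over several routes to the Receiver (Rx), and an attacker on one route sees only that route. Can a polynomial-time code use this to recover the Shannon rate, even if every route is attacked?

Mirmohseni and Papadimitratos \cite{MP} introduced a model for this situation. Their \emph{foreseer} adversary modifies the word on its route within a distortion limit, and the result passes through a memoryless channel. They found the capacity for memoryless adversaries. For foreseers they gave bounds based on minimum distance, with no efficient decoder. Other work on multiple routes, from \cite{DDWY} to \cite{SW,ZKBJS}, gives efficient schemes over large alphabets when some routes are unobserved. It does not treat bit-level distortion limits or channel noise.

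For binary codes, the Shannon rate is known to be achievable against several restricted adversaries. Random codes achieve it when the adversary's view is sufficiently noisy or compressed \cite{DJL,RWL}. Efficient codes achieve it when the adversary does not see the codeword \cite{GS}, reads it once with little memory \cite{SS21}, or is a circuit of bounded size \cite{SS22} (the last construction is randomized). None of these restrictions holds for a foreseer. Non-malleable codes \cite{DPW,CG} do handle unbounded adversaries that act separately on parts of a codeword, but they do not correct errors. A natural approach is to list decode and then authenticate. However, to our knowledge, no binary code is known to be list decodable in polynomial time at rates approaching $1-H(D)$; see \cite{GR,LDPC}.

In this paper, we construct explicit polynomial-time codes for non-communicating foreseers, assuming a uniform message and private coins at Tx. Theorem~\ref{thm:main} gives their rate for general finite alphabets. On identical routes this rate is the capacity whenever fewer than half of the routes are attacked. For binary erasing attacks with $D<1$ on at least two identical routes, it is the capacity for every number of adversaries, wherever the capacity is positive, except possibly at one threshold value of $D$. The same holds for binary replacement attacks, except at the threshold values and in two ranges: two routes, both attacked, with $0.15<D<1/4$; and three routes, all attacked, with $0.24<D<1/4$. We do not reach capacity in these two ranges. To our knowledge, these are the first efficient binary codes that attain the Shannon rate against computationally unbounded adversaries who, between them, read every transmitted bit before acting.

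The construction hides an interleaver from the adversaries without hiding any transmitted symbol. Each route carries a sequence of independent, uniformly chosen words of a short public code, so its content says nothing about the interleaver. Rx tries all interleavers. The main difficulty is to reject the wrong ones. We do this by showing that adversaries on two routes cannot agree on a false explanation that resembles what was sent on both.

We use several known ideas. Concatenation is due to Forney \cite{Forney}, and hidden interleavers were used in \cite{Lipton,GS}. Shaltiel and Silbak \cite{SS21} obtain unique decoding for $D<1/4$ by first showing that false candidates are unrelated to the sent word, and we follow this plan with different tools. Symmetrizability and decoding by pairwise comparison come from \cite{CK,CN}. The tangent condition in Section~\ref{sec:ex} is of the kind found by Thommesen \cite{Thom}. Lemma~\ref{lem:sample} is a variant of the point-line incidence bound \cite{Vinh}, and Lemma~\ref{lem:grid} uses the counting argument of \cite{KST}.

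\section{Channel Model}
\textbf{Notation}: Logarithms are in base 2. For a number $\alpha$, $H(\alpha)$ is the binary entropy, and $\alpha*\alpha'=\alpha(1-\alpha')+\alpha'(1-\alpha)$. The empirical mutual information of two words is $\hat I(x;y)$. Distances between distributions are in $\ell_1$. Channel parameters and input distributions are rational.

\textbf{Channel model}: There are $n_r\ge2$ routes and finite alphabets $\Xc\subseteq\Xc_a$ and $\Yc$. The distortion measure $d:\Xc\times\Xc_a\to[0,\infty]$ satisfies $d(x,a)=0$ exactly when $a=x$. For words, $d$ is the average over the symbols. Before the transmission, the adversaries pick a vector of limits $\Db=(D_1,\dots,D_{n_r})$ from a known finite set $\Dc$. Neither Tx nor Rx learns $\Db$. On route $j$, the sent word $x^n(j)$ is replaced by $h_j(x^n(j))\in\Xc_a^n$, where $h_j$ is any map with
\begin{equation}\label{eq:limit}
d(x^n,h_j(x^n))\le D_j\quad\text{for all }x^n\in\Xc^n .
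\end{equation}
The result passes through a memoryless channel $W_j(y|a)$, independently over the routes. A route with $D_j=0$ is unattacked. The adversaries know the code and may choose their maps jointly, in advance and at random.

By \emph{identical routes} we mean that all $W_j$ are equal and that $\Dc$ consists of the vectors with $n_a\ge1$ entries equal to $D>0$ and the other entries zero.

\begin{defi}
A code consists of an encoder, which maps a uniform message $M$ and private coins to $n_r$ words of length $n$, and a decoder. Its error probability $P_e^{(n)}$ is the maximum of $\Pr(\hat M\ne M)$ over $\Db$ and the maps $h_j$. A rate $R$ is \emph{achievable} if there are codes with at least $2^{nR}$ messages and $P_e^{(n)}\to0$. It is \emph{efficiently achievable} if, in addition, a deterministic algorithm builds the code from $n$ in polynomial time, the encoder and decoder use $O(n^3)$ operations on $O(\log n)$-bit words, and $P_e^{(n)}=O(1/n)$. The suprema of these rates are $\Cc$ and $\Ce$.
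\end{defi}

This is the foreseer model of \cite{MP}, with two qualifications. First, the encoder in \cite{MP} has no coins. Second, \cite{MP} states the distortion limit as an expectation, although its foreseer proofs use the hard limit \eqref{eq:limit}.

\section{Main Results}
Fix an input distribution $P_j$ for each route. The rate left by the worst memoryless attack on route $j$ is
\[
c_j(D)=\min\{I(X;Y):\ X\sim P_j,\ X\to A\to Y,\ p(y|a)=W_j(y|a),\ E[d(X,A)]\le D\}.
\]
This function is convex and nonincreasing. Let $c_j^R$ be the largest convex function on $[0,\infty)$ that lies below $\min\{R,c_j\}$. It is nonincreasing, and it is continuous on $(0,\infty)$.

\begin{defi}\label{def:sep}
Let $P_j$ have full support and let $(X,X')\sim P_j\times P_j$. Route $j$ \emph{separates} $\Db$ and $\Db'$ if there are no kernels $T(a|x,x')$ and $T'(a'|x,x')$ with $E[d(X,A)]\le D_j$, $E[d(X',A')]\le D'_j$, and
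\[
\sum_aT(a|x,x')W_j(y|a)=\sum_{a'}T'(a'|x,x')W_j(y|a')\quad\text{for all }x,x',y.
\]
The set $\Dc$ is \emph{separated} if every pair $\Db,\Db'\in\Dc$, equal or not, is separated by two routes, or by one route with $D_j=D'_j=0$.
\end{defi}

\subsection{Efficiently achievable rates}
\begin{theorem}\label{thm:main}
Let $P_1,\dots,P_{n_r}$ have full support, and suppose that $\Dc$ is separated. Then every $R>0$ with
\begin{equation}\label{eq:rate}
R<\min_{\Db\in\Dc}\sum_{j=1}^{n_r}c_j^R(D_j)
\end{equation}
is efficiently achievable.
\end{theorem}
\begin{IEEEproof}[Proof outline]
We cut each route into blocks of constant length and arrange the blocks as points of an affine plane. Tx picks a secret point, and the lines through it split the blocks into groups of constant size. On every route, a group carries a bijective image of one piece of the message. Each route is therefore independent of the secret point, and its adversary spreads the distortion almost evenly over the groups. Condition \eqref{eq:rate} then puts the sent piece into a short list for most groups.

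Each block also has a private key. A fixed false piece resembles the sent block for only a few keys. Given $t$ choices on each route, the lists contain only $O(t)$ pieces in total, whereas two adversaries would need order $t^2$ pieces to cover all pairs of keys. So a false piece resembles the sent words on at most one route, and the separation condition eliminates it. Under a wrong secret point, that one route could vary from group to group. Hashes along the edges of an expander prevent this. The full proof is in the Appendix.
\end{IEEEproof}

\begin{remark}
The cap $R$ in $c_j^R$ appears because one block can reveal no more than its rate. An adversary can exploit the cap by leaving some blocks untouched and attacking the others more heavily. The cap has no effect if $R\ge c_j(0)$. The constants hidden in $O(n^3)$ and $O(1/n)$ grow very fast as $R$ approaches the limit in \eqref{eq:rate}.
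\end{remark}

\subsection{Capacity}
The next bound is the usual converse for memoryless attacks. It is proved in the Appendix for our encoders and hard limits.
\begin{theorem}\label{thm:up}
$\Cc\le\Ci:=\sup_{P_1,\dots,P_{n_r}}\min_{\Db\in\Dc}\sum_jc_j(D_j)$.
\end{theorem}

\begin{theorem}\label{thm:maj}
For identical routes with $2n_a<n_r$, and any finite alphabets, distortion measure, noise and limit $D$, we have $\Ce=\Cc=\Ci$.
\end{theorem}
\begin{IEEEproof}
Let $C_0$ be the capacity of an unattacked route. If $C_0=0$, all three quantities vanish. Otherwise $\Ci\ge(n_r-n_a)C_0\ge2C_0$. Take $C_0<R<\Ci$. By compactness, $c_j(D_j)$ is lower semicontinuous in $P_j$. So there are rational $P_j$ of full support with $\min_{\Db}\sum_jc_j(D_j)>R$. Since $c_j\le C_0<R$, we have $c_j^R=c_j$.

Any two vectors in $\Dc$ share an unattacked route. That route separates them, since otherwise $W_j(\cdot|x)=W_j(\cdot|x')$ for all $x,x'\in\Xc$, and $C_0=0$. Now apply Theorems~\ref{thm:main} and~\ref{thm:up}.
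\end{IEEEproof}

\section{Examples}\label{sec:ex}
In this section $\Xc=\{0,1\}$ and every $P_j$ is uniform. The statements that $\Cc=0$ are proved in the Appendix.

\textbf{Replacement attacks on binary transmission:} Here $\Xc_a=\Yc=\{0,1\}$, $d$ is the Hamming distortion, and each $W_j$ flips a bit with probability $N<1/2$. The bound $I(X;Y)\ge1-H(X\oplus Y)$ gives
\[
c_j(D)=c(D):=1-H(N*\min\{D,\tfrac12\}).
\]
Independent flips attain this value, and they allow no more for any other input distribution.

\begin{corollary}\label{cor:bsc}
For identical routes, $\Ce=\Cc=(n_r-n_a)(1-H(N))+n_ac(D)$ in each of these cases:
\begin{enumerate}
\item $2n_a<n_r$;
\item $n_a<n_r$ and $D<1/2$;
\item $n_a=n_r\ge4$ and $D<1/4$;
\item $n_a=n_r=3$ and $D\le0.24$, or $n_a=n_r=2$ and $D\le0.15$.
\end{enumerate}
Moreover, $\Cc=0$ if $2n_a\ge n_r$ and $D>1/2$, or if $n_a=n_r$ and $D>1/4$.
\end{corollary}
\begin{IEEEproof}
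Theorem~\ref{thm:up} gives the upper bound, and Theorem~\ref{thm:maj} gives case 1. As $W_j$ is invertible, the kernels in Definition~\ref{def:sep} must be equal. This forces $D_j+D'_j\ge\Pr(X\ne X')=1/2$. So route $j$ separates whenever $D_j+D'_j<1/2$.

In case 2, equal vectors share an unattacked route, and distinct vectors differ on at least two routes. Hence $\Dc$ is separated. The claimed capacity exceeds $c(0)$, so $c^R=c$ for all $R$ close to it.

In cases 3 and 4 every route separates. The tangent to $c$ at $D$ lies below $c$, and its largest value on $[0,\infty)$ is $r^*=c(D)-Dc'(D)$. Thus $c^R(D)=c(D)$ for $R\ge r^*$, and it suffices to show that
\begin{equation}\label{eq:tangent}
r^*<n_rc(D).
\end{equation}
Write $c(D)=\phi(y)$, where $y=(1-2N)(1-2D)$ and $\phi(y)=\sum_{i\ge1}y^{2i}/(2i(2i-1)\ln2)$. Then
\[
\frac{r^*}{c(D)}=1+\frac{2D}{1-2D}\cdot\frac{y\phi'(y)}{\phi(y)}.
\]
The last factor increases with $y$, because the coefficients of $\phi$ are positive. So the worst case is $N=0$, where \eqref{eq:tangent} reads
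\[
n_r(1-H(D))-1-\log(1-D)>0.
\]
The derivative of the left side is $n_r\log\frac D{1-D}+\frac1{(1-D)\ln2}$, which is negative for $D\le1/4$. At $(n_r,D)=(4,0.25)$, $(3,0.24)$ and $(2,0.15)$, the left side exceeds $0.16$, $0.01$ and $0.01$, respectively.
\end{IEEEproof}

The adversaries may also divide a common budget among themselves.
\begin{corollary}\label{cor:shared}
Let $n_r\ge2$, and allow all limits with $\sum_jD_j\le n_r\bar D$, where $0<\bar D<\frac{n_r-1}{4n_r}$. Then $\Ce=\Cc=n_r(1-H(N*\bar D))$.
\end{corollary}
\begin{IEEEproof}
The equal division gives the upper bound. Take $\tilde D$ slightly above $\bar D$, and a finite set $\Dc$ of vectors with sum at most $n_r\tilde D$ such that each allowed vector is dominated by one in $\Dc$. For two of them, $\sum_j(D_j+D'_j)<(n_r-1)/2$, so at least two routes separate. By convexity, $\sum_jc^R(D_j)\ge n_rc^R(\tilde D)$. Finally, $\tilde D$ lies in the range where we proved \eqref{eq:tangent}. Let $\tilde D$ decrease to $\bar D$.
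\end{IEEEproof}

\textbf{Erasing attacks on binary transmission:} Here $\Xc_a=\Yc=\{0,1,\mathsf e\}$, $d(x,\mathsf e)=1$ and $d(0,1)=d(1,0)=\infty$. Each $W_j$ erases a remaining bit with probability $N<1$.

\begin{corollary}\label{cor:bec}
For identical routes and $D<1$, we have $\Ce=\Cc=(1-N)(n_r-n_aD)$ if $n_a<n_r$, or if $n_a=n_r\ge2$ and $D<1/2$. If $n_a=n_r$ and $D>1/2$, then $\Cc=0$.
\end{corollary}
\begin{IEEEproof}
We have $I(X;Y)\ge1-\Pr(Y=\mathsf e)$. Hence $c_j(D)=(1-N)(1-D)$, and independent erasures give the upper bound. Again the kernels in Definition~\ref{def:sep} must be equal, so they must erase whenever $X\ne X'$. Thus route $j$ separates if $\min\{D_j,D'_j\}<1/2$, and $\Dc$ is separated as in Corollary~\ref{cor:bsc}. The claimed capacity exceeds $c_j(0)=1-N$, so the cap has no effect.
\end{IEEEproof}

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{Identical binary routes, $n_r\ge2$. Threshold values of $D$ are left open.}
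\label{tbl}\centering
\begin{tabular}{|c|c|c|c|}
\hline
Attack & Adversaries & $\Ce=\Cc=\Ci$ & $\Cc=0$\\ \hline
Replacement & $2n_a<n_r$ & all $D$ & never\\
 & $n_r/2\le n_a<n_r$ & $D<1/2$ & $D>1/2$\\
 & $n_a=n_r\ge4$ & $D<1/4$ & $D>1/4$\\
 & $n_a=n_r=3$ & $D\le0.24$ & $D>1/4$\\
 & $n_a=n_r=2$ & $D\le0.15$ & $D>1/4$\\ \hline
Erasing ($D<1$) & $n_a<n_r$ & all $D$ & never\\
 & $n_a=n_r$ & $D<1/2$ & $D>1/2$\\ \hline
\end{tabular}
\end{table}

\textbf{Comparison:} Table~\ref{tbl} collects the results. For replacement attacks, the lower bound of \cite{MP} is $n_r(1-H(N))-n_aH(2D)$. With four noiseless routes, all attacked, and $D=0.2$, it gives about $0.116$ bits per channel use. Our codes achieve the capacity, about $1.112$ bits.

For $N>0$ and $D<1/2$, the rates in Corollary~\ref{cor:bsc} also exceed $n_r(1-H(N))-n_aH(D)$, which \cite[Corollary~3]{MP} states as an upper bound for deterministic encoders. Its derivation assumes that Rx can recover the modified words, which our decoder does not need to do.

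\appendix

\noindent\textit{Proof of Theorem~\ref{thm:main}:}
Write $k=n_r$. Let $d^*$ be the largest finite value of $d$, and let $D^*$ be the largest limit that occurs in $\Dc$.

\subsection{Constants}
Since $c_j^R$ is nondecreasing in $R$, we can fix rationals $r>R$ and $0<\gamma<1$ such that $\sum_jc_j^r(D_j)>r(1+4\gamma)$ for all $\Db\in\Dc$.

Consider words of a common length $b$ on route $j$, and let $\delta>0$. Words $x,x'$ are \emph{uncorrelated} if their joint type is within $\delta$ of $P_j\times P_j$, and \emph{correlated} otherwise. A tuple $(x,x',a,y)$ is \emph{typical} if its joint type is within $\delta$ of the type of $(x,x',a)$ multiplied by $W_j$. Both notions are symmetric in $x$ and $x'$. Choose a rational $\delta<1/2$ so small that the following hold for every $b$.
\begin{itemize}
\item[(S1)] If $x$ has type $P_j$, $d(x,a)<\infty$ and $(x,x',a,y)$ is typical, then $\hat I(x;y)\ge c_j(d(x,a))-\gamma r/k$.
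\item[(S2)] $\sum_jc_j^r(D_j+\delta\mathbf 1\{D_j>0\})>r(1+4\gamma)$ for all $\Db\in\Dc$.
\item[(S3)] Suppose route $j$ separates $\Db$ and $\Db'$. Take a nonempty finite family of tuples $(x,x',a,a',y)$, each with $x,x'$ uncorrelated and with both $(x,x',a,y)$ and $(x,x',a',y)$ typical. Then the average of $d(x,a)$ exceeds $D_j+\sqrt\delta$, or the average of $d(x',a')$ exceeds $D'_j+\sqrt\delta$.
\item[(S4)] $0<(D+\delta)/(1-\delta(D^*+1))\le D+\sqrt\delta$ for $0\le D\le D^*$. Also $(1-\eta)r>R$, where $\eta=\delta^2/16$.
\end{itemize}
Conditions (S1), (S2) and (S4) follow from continuity. If (S3) failed along a sequence $\delta\to0$, we could average the joint types over each family and take a convergent subsequence. The conditional laws of $A$ and $A'$ given $(X,X')$ in the limit would be kernels forbidden by Definition~\ref{def:sep}.

We use two published constructions. Both are deterministic and run in polynomial time.

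\emph{Expanders} \cite{Alon}. There is a degree $\Delta$ such that, for every large number of vertices, one can build a $\Delta$-regular graph whose nontrivial eigenvalues are at most $\eta\Delta/2$ in absolute value. We count each edge in both directions. By the expander mixing lemma, for any two vertex sets of density at least $\eta$, at least a fraction $\eta^2/2$ of the edges go from the first to the second.

\emph{Outer code} \cite{SiSp}. There is $\rho>0$ such that, for every large $n'$, one can build a binary linear code with $n'$ message bits and at most $\eta\gamma n'/2$ check bits that corrects $\rho n'$ errors in time $O(n'^2)$. This is a high-rate expander code, put in systematic form and shortened.

Set $\theta=\min\{\rho/6,\eta^3/48\}$, $\theta'=\theta/k^2$ and $\Delta'=\lceil\Delta/\eta\rceil$. Choose an integer $B$ such that $\gamma B/2$ is an integer and
\[
\gamma B/2\ge\Delta',\qquad B\ge1/\theta,\qquad B\ge32k(d^*)^2/(\theta\delta^2).
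\]
Let $L$ be given by Lemma~\ref{lem:inner} below. Choose integers
\[
t\ge12(BL)^3/\theta',\qquad K\ge16B(t^2+L^2)/\theta'.
\]
Finally, take $b$ large, with $rb$ and all entries of $bP_j$ integers. None of these constants depends on $n$.

\subsection{The inner code}
Let $Q=2^{rb}$ and $\F=\F_Q$. Fix disjoint sets of \emph{keys} $\Kc_1,\dots,\Kc_B\subset\F$, each of size $K$, and let $\Kc$ be their union. An \emph{inner message} is a pair $u=(m,z)\in\Uc=\F^B\times\F^{\gamma B}$. The inner code is specified by
\begin{itemize}
\item maps $g_j$ from $\Kc\times\F$ to the words of length $b$ and type $P_j$;
\item permutations $\Pi_{j,z}$ of $\F^B$, one for each route $j$ and each $z$;
\item a hash function $\psi:\Uc^2\to\F$.
\end{itemize}
Let $F_{j,u}$ be the polynomial whose coefficients, in increasing degree, are $(\Pi_{j,z}(m),z)$. Its degree is less than $2B$, and $u\mapsto F_{j,u}$ is injective. The word for $u$ on route $j$ with key $\kappa$ is
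\[
x_j(u,\kappa)=g_j(\kappa,F_{j,u}(\kappa)).
\]
By interpolation, for fixed $j$, $z$ and keys $\kappa_p\in\Kc_p$,
\begin{equation}\label{eq:bij}
m\mapsto(F_{j,(m,z)}(\kappa_p))_{p=1}^B\quad\text{is a bijection of }\F^B.
\end{equation}

Put $\sigma(x,y)=\min\{r,\hat I(x;y)\}$. Given received blocks $\yb=(y_{j,p})_{j\le k,\,p\le B}$, the \emph{score} of $u$ is
\[
\frac1B\sum_{j,p}\ \max_{\kappa\in\Kc_p}\sigma(x_j(u,\kappa),y_{j,p}).
\]
Let $\Lc(\yb)$ and $\Lc^+(\yb)$ be the sets of inner messages with score at least $r(1+3\gamma)$ and $r(1+2\gamma)$, respectively. One block contributes at most $r/B\le\gamma r$. Hence
\begin{equation}\label{eq:loo}
\Lc(\yb)\subseteq\Lc^+(\yb')\quad\text{if $\yb$ and $\yb'$ differ in at most one block.}
\end{equation}

\begin{lemma}\label{lem:inner}
There is an integer $L$, independent of $t$, $K$ and $b$, such that for all large $b$ some inner code has these properties.
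\begin{itemize}
\item[(P1)] Let $\tau\in\{1,t\}$. If the part of $\yb$ on each route ranges over a set of at most $\tau$ values, then the union of the sets $\Lc^+(\yb)$ has at most $L\tau$ elements.
\item[(P2)] For each $j$ and $u\ne u'$, at most $L$ keys $\kappa$ make $x_j(u,\kappa)$ correlated with one of the words $x_j(u',\kappa')$, $\kappa'\in\Kc$.
\item[(P3)] If $\Lambda,\Lambda'\subseteq\Uc$ and $Z\subseteq\F$ each have at most $Lt$ elements, then at most $6BLt$ pairs in $\Lambda\times\Lambda'$ have their hash in $Z$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Choose the values of $g_j$ independently and uniformly in the type class. Such a word is correlated with a given word of type $P_j$ with probability at most $Q^{-\nu}$, where $\nu>0$ does not depend on $t$, $K$ or $b$. Take
\[
L>\max\{2B+4B/\nu,\ 2k\log|\Yc|/(\gamma r)\}.
\]

For (P2), fix distinct polynomials $F,F'$ of degree less than $2B$, and condition on the words $g_j(\kappa',F'(\kappa'))$. The polynomials agree at fewer than $2B$ keys. At the other keys, the words $g_j(\kappa,F(\kappa))$ are still independent and uniform. So $L-2B$ of them are correlated with conditioned words with probability at most $(B^2K^2Q^{-\nu})^{L-2B}$. There are at most $Q^{4B}$ pairs of polynomials. Thus, with probability tending to one, (P2) holds for every choice of the permutations.

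By the method of types, $E[2^{b\hat I(g_j(\kappa,v);y)}]\le b^{O(1)}$ for every $y$. Therefore the variables $2^{b\sigma(g_j(\kappa,v),y)}/Q$, $v\in\F$, are independent, lie in $[0,1]$, and have total mean at most $b^{O(1)}$. The Chernoff bound shows that
\begin{equation}\label{eq:mom}
\frac1Q\sum_{v\in\F}2^{b\sigma(g_j(\kappa,v),y)}\le Q^{\gamma/(2k)}
\end{equation}
fails with probability doubly exponentially small in $b$. So we can fix maps $g_j$ that satisfy (P2), and \eqref{eq:mom} for all $j,\kappa,y$.

Now choose the permutations independently and uniformly. Fix $u$, $\yb$ and one key for each of the $kB$ blocks. By \eqref{eq:bij}, the $kB$ polynomial values are independent and uniform. By \eqref{eq:mom} and Markov's inequality, these keys give $u$ a score of at least $r(1+2\gamma)$ with probability at most $Q^{-B(1+3\gamma/2)}$. Conditioning on the polynomials of at most $Lt$ other inner messages multiplies this bound by at most $2^k$. Take a union bound over the sets of received values and over $L\tau$ distinct inner messages. Then (P1) fails with probability at most
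\[
|\Yc|^{bBk\tau}\left(Q^{B(1+\gamma)}\,2^kt^kK^{kB}\,Q^{-B(1+3\gamma/2)}\right)^{L\tau},
\]
which tends to zero by the choice of $L$.

Finally, choose $\psi$ uniformly. In (P3) we may assume that the three sets have exactly $Lt$ elements, which leaves at most $Q^{5BLt}$ choices. Each choice fails with probability at most $2^{(Lt)^2}(Lt/Q)^{6BLt}$, so the union bound tends to zero.
\end{IEEEproof}
The inner code has constant size, so it can be found by exhaustive search.

\subsection{Encoding}
Let $G$ be the largest prime with $bBG\le n$. Then $bBG/n\to1$. On each route, cut the first $bBG$ positions into blocks of length $b$, and fill the other positions with a fixed symbol. Index the blocks by the points $\beta=(p,w)\in\{1,\dots,B\}\times\F_G$.

A \emph{seed} is a point $s=(s_1,s_2)\in\F_G^2$ with $s_1\notin\{1,\dots,B\}$. The \emph{lines through $s$} are
\[
\ell_{s,i}=\{(p,\ s_2+i(p-s_1)):1\le p\le B\},\qquad i\in\F_G .
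\]
They partition the blocks. If $s'\ne s$, then all lines through $s'$, except at most one, meet each line through $s$ in at most one block.

Declare $\lceil\eta G\rceil$ of the slopes $i$ to be \emph{check slopes}, and the other $G_1$ to be \emph{data slopes}. For large $n$ we have $\lceil\eta G\rceil\le2\eta G$ and $G_1\ge G/2$. Build the expander on the data slopes. Assign each of its $\Delta G_1$ edges to a check slope, with at most $\Delta'$ edges per check slope. The encoder works as follows.
\begin{enumerate}
\item Split the message into pieces $m_i\in\F^B$, one for each data slope, and put $u_i=(m_i,0)$.
\item For each check slope $i''$, draw $m_{i''}\in\F^B$ uniformly and put $u_{i''}=(m_{i''},z_{i''})$. The first half of $z_{i''}$ holds, in designated coordinates, the hashes $\psi(u_i,u_{i'})$ of the edges $(i,i')$ assigned to $i''$. The second halves together hold the check bits of the message under the outer code. Unused coordinates are zero.
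\item Draw a uniform seed $s$. For $\beta\in\ell_{s,i}$ put $u(\beta)=u_i$.
\item For each route $j$ and block $\beta=(p,w)$, draw an independent uniform key $\kappa_{j,\beta}\in\Kc_p$, and send $x_{j,\beta}=x_j(u(\beta),\kappa_{j,\beta})$.
\end{enumerate}
The check bits fit, because $\eta\gamma G_1Brb/2\le\lceil\eta G\rceil(\gamma B/2)rb$. The rate tends to $(1-\eta)r>R$.

\subsection{Decoding}
Let $y_{j,\beta}$ be the received blocks. For $u,u'\in\Uc$ and $\beta=(p,w)$, call a pair $(\kappa,a)\in\Kc_p\times\Xc_a^b$ \emph{feasible} if, for every $\kappa'\in\Kc_p$, the words $x_j(u,\kappa)$ and $x_j(u',\kappa')$ are uncorrelated and $(x_j(u,\kappa),x_j(u',\kappa'),a,y_{j,\beta})$ is typical. The \emph{cost} of explaining the block by $u$ against $u'$ is
\[
\chi_{j,\beta}(u,u')=\min\Big\{1/\delta,\ \min_{(\kappa,a)\text{ feasible}}d(x_j(u,\kappa),a)\Big\}.
\]
The cost is $1/\delta$ if no pair is feasible, or if either argument is the failure symbol $\bot$.

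A \emph{labeling} of a set of blocks maps it to $\Uc\cup\{\bot\}$. A labeling $\lambda$ \emph{beats} $\lambda'$ if there is $\Db'\in\Dc$ such that the average of $\chi_{j,\beta}(\lambda(\beta),\lambda'(\beta))$ over the set is at most $D'_j+\delta$ on every route $j$, with at most one exception, and the exceptional route has $D'_j>0$. The decoder works as follows.
\begin{enumerate}
\item For each line $\ell$, compute the list $\Lc(\ell)$ from the blocks received on $\ell$. View its members as constant labelings of $\ell$. Let $\hat u(\ell)$ be the member that beats all the others and is beaten by none of them. If there is no such member, put $\hat u(\ell)=\bot$.
\item For each seed $s'$, call an edge $(i,i')$ with check slope $i''$ \emph{consistent} if the values of $\hat u$ on $\ell_{s',i}$, $\ell_{s',i'}$ and $\ell_{s',i''}$ differ from $\bot$, and the designated coordinate of the third is the hash of the first two. Call $s'$ \emph{admissible} if at most a fraction $\eta^2/4$ of the edges are inconsistent. Let $\lambda_{s'}$ label each block by the value of $\hat u$ on its line through $s'$.
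\item Scan the admissible seeds. Keep one of them, and replace it whenever the labeling of the next seed beats its labeling.
\item Read the message bits and check bits from the lines through the final seed, reading $\bot$ as zeros. Decode the outer code.
\end{enumerate}
There are $G^2$ lines, and each takes constant time. There are fewer than $G^2$ seeds, and each takes time $O(G)$. So decoding takes $O(n^3)$ operations, and encoding takes $O(n^2)$.

\subsection{Events of high probability}
Fix $\Db$ and the maps $h_j$. By averaging, deterministic maps suffice. Let $a_{j,\beta}$ be the modified blocks. For large $n$, the average of $d(x_{j,\beta},a_{j,\beta})$ over all blocks is at most $D_j+\delta/4$.

We say that $u'$ \emph{imitates} $(j,\beta)$ if $u'\ne u(\beta)$ and $x_{j,\beta}$ is correlated with some word $x_j(u',\kappa')$, $\kappa'\in\Kc$. By (P2), for given $u'$ and $u(\beta)$, this holds for at most $L$ values of the key $\kappa_{j,\beta}$. We say that $u'$ \emph{imitates route $j$ on $\ell$} if it imitates $(j,\beta)$ for some $\beta\in\ell$.

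A line $\ell$ is \emph{regular} if it has two properties.
\begin{itemize}
\item[(R1)] For all $j$ and $\beta\in\ell$, the tuple $(x_{j,\beta},x',a_{j,\beta},y_{j,\beta})$ is typical for $x'=x_{j,\beta}$, and for every $x'=x_j(u',\kappa')$ with $u'\in\Lc(\ell)$ and $\kappa'\in\Kc$.
\item[(R2)] No member of $\Lc(\ell)$ imitates an unattacked route on $\ell$.
\end{itemize}

Fix a seed $s'$ and an edge $(i,i')$ with check slope $i''$. A pair $(u,u')\in\Lc(\ell_{s',i})\times\Lc(\ell_{s',i'})$ is \emph{supported} if $\psi(u,u')$ is the designated coordinate of some member of $\Lc(\ell_{s',i''})$. The edge is \emph{$(j,j')$-forged} if, for some supported pair, $u$ imitates route $j$ on $\ell_{s',i}$ and $u'$ imitates route $j'$ on $\ell_{s',i'}$.

We show that the following events all hold with probability $1-O(1/n)$. Here $s$ is the seed used by Tx.
\begin{itemize}
\item[(E1)] On all but $\theta G$ lines through $s$, the average distortion is at most $D_j+\delta/2$ on every route $j$.
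\item[(E2)] For every seed $s'$, all but $\theta G$ lines through $s'$ are regular.
\item[(E3)] For every $s'\ne s$, on all but $\theta G$ lines through $s'$, the $B$ values $u(\beta)$ are distinct.
\item[(E4)] On all but $\theta G$ lines through $s$, no member of the list imitates two routes.
\item[(E5)] For every seed $s'$ and all $j\ne j'$, at most a fraction $\theta$ of the edges are $(j,j')$-forged.
\end{itemize}

\begin{lemma}\label{lem:sample}
Let $f$ map the blocks to $[0,1]$, with average $\bar f$. Let $f(\ell)$ be its average on the line $\ell$. For all but $B^4G$ seeds $s$,
\[
\frac1G\sum_i(f(\ell_{s,i})-\bar f)^2\le\frac2B.
\]
\end{lemma}
\begin{IEEEproof}
Let $\varphi_p$ be $f(p,\cdot)$ minus its average. Then $f(\ell)-\bar f=\frac1B\sum_{(p,w)\in\ell}\varphi_p(w)$. Expand the square. The diagonal terms contribute at most $1/B$. A pair $p\ne p'$ contributes $\Gamma(\mu_1,\mu_0)/B^2$, where
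\[
\Gamma(\mu_1,\mu_0)=\frac1G\sum_w\varphi_p(w)\varphi_{p'}(\mu_1w+\mu_0),\qquad
\mu_1=\frac{p'-s_1}{p-s_1},\quad\mu_0=(1-\mu_1)s_2 .
\]
The map $s\mapsto(\mu_1,\mu_0)$ is injective. For $w\ne w'$, the pair $(\mu_1w+\mu_0,\mu_1w'+\mu_0)$ runs once over $\F_G^2$ as $(\mu_1,\mu_0)$ does. So only the terms with $w=w'$ survive in $\sum_{\mu_1,\mu_0}\Gamma^2$, and this sum is at most $G$. Hence $|\Gamma|>1/B$ for at most $B^2G$ seeds. There are fewer than $B^2$ pairs $p,p'$.
\end{IEEEproof}

\emph{Event (E1).} Fix a route $j$, and condition on the seed and the keys. By \eqref{eq:bij}, the polynomial values sent on the data lines are independent and uniform. Given the message, every $z_{i''}$ is fixed and the $m_{i''}$ are independent and uniform, so the same holds on the check lines. The keys are independent of $s$. It follows that \emph{the whole word on route $j$ is independent of $s$}. So is the function $f(\beta)=d(x_{j,\beta},a_{j,\beta})/d^*$.

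There are $G(G-B)$ seeds. By Lemma~\ref{lem:sample}, with probability $1-O(1/G)$, at most a fraction $32(d^*)^2/(B\delta^2)\le\theta/k$ of the lines through $s$ have an average distortion more than $\delta/4$ above the overall average. Summing over $j$ gives (E1).

For the other events we prove a bound $e^{-\Omega(G)}$ for each fixed $s'$. A union bound over the seeds then suffices.

\emph{Event (E2).} For (R1), condition on everything except the channel noise. Fix $j$ and $\beta\in\ell$, and let $\yb'$ be the received blocks on $\ell$ with $y_{j,\beta}$ replaced by a fixed word. By \eqref{eq:loo} and (P1), $\Lc(\ell)$ lies in the set $\Lc^+(\yb')$, which has at most $L$ elements and is independent of the noise in $(j,\beta)$. So it suffices to test $LBK+1$ words $x'$ that are independent of this noise. Each test fails with probability tending to zero as $b\to\infty$, uniformly in the words. Thus (R1) fails with probability at most $\theta/4$. These failures are independent over the lines through $s'$.

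For (R2), let $D_j=0$. Condition on the seed, all $u_i$, and the keys and noise of the other routes. The blocks of route $j$ are then independent, so $\Lc^+(\yb')$ is independent of $\kappa_{j,\beta}$. One of its members imitates $(j,\beta)$ with probability at most $L^2/K$. So a line fails on route $j$ with probability at most $BL^2/K\le\theta'/16$, again independently over the lines through $s'$. Hoeffding's inequality, applied to (R1) and to each unattacked route, gives (E2).

\emph{Event (E3).} Condition on $s$. The $G$ pieces $m_i$ are independent and uniform. Count the lines through $s'$ on which two blocks have the same piece. The count has mean at most $1+GB^2/Q^B\le\theta G/2$. Changing one piece changes it by at most $B$. McDiarmid's inequality gives (E3).

The last two events use the fact that the adversaries do not communicate.

\begin{lemma}\label{lem:grid}
Events (E4) and (E5) hold with probability $1-e^{-\Omega(G)}$.
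\end{lemma}
\begin{IEEEproof}
Fix routes $j\ne j'$. Condition on the seed, all $u_i$, and the keys and noise of the remaining routes. Represent the noise at each position by an independent random map $\Xc_a\to\Yc$. Let $\omega$ consist of the keys and noise of route $j$, and let $\omega'$ consist of those of route $j'$. Then $\omega$ and $\omega'$ are independent. The words sent and received on route $j$ depend only on $\omega$, and those on route $j'$ depend only on $\omega'$.

We treat both events as families of \emph{tests}. A test has two lines $\ell,\ell'$ and a set $O(\omega,\omega')\subseteq\Uc^2$. It is \emph{won} if, for some $(u,u')\in O(\omega,\omega')$, $u$ imitates route $j$ on $\ell$ and $u'$ imitates route $j'$ on $\ell'$.
\begin{itemize}
\item For (E4), there is one test for each line $\ell=\ell'$ through $s$, with $O=\{(u,u):u\in\Lc(\ell)\}$.
\item For (E5), there is one test for each edge $(i,i')$. Its lines are $\ell_{s',i}$ and $\ell_{s',i'}$, and $O$ is the set of supported pairs.
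\end{itemize}
Call $(\omega,\omega')$ \emph{bad} if it wins more than a fraction $\theta'$ of the tests, and let $q$ be the probability of this. Since $k^2\theta'=\theta$, it suffices to show that $q\le e^{-\Omega(G)}$.

Draw $t$ independent copies of $\omega$ and $t$ independent copies of $\omega'$. They form a grid of $t^2$ cells. By two applications of Jensen's inequality, all cells are bad with probability at least $q^{t^2}$.

Call a line \emph{spread} if, in each of its blocks and on each of the two routes, the $t$ keys are distinct. A line fails to be spread with probability at most $Bt^2/K\le\theta'/16$, independently over the lines through a given seed.

Consider a test whose two lines are spread. By (P1) and (P3), the union of its sets $O$ over the grid has at most $6BLt$ elements. Fix $(u,u')$ in this union. By (P2), $u$ imitates route $j$ on $\ell$ for at most $BL$ of the copies of $\omega$. Likewise, $u'$ imitates route $j'$ on $\ell'$ for at most $BL$ of the copies of $\omega'$. So the test is won in at most
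\[
6BLt\,(BL)^2\le\theta't^2/2
\]
cells.

If all cells are bad, more than a fraction $\theta'/2$ of the tests must therefore have a line that is not spread. In either family, a given line is one of the two lines of at most a fraction $4/G$ of the tests. Hence more than $\theta'G/8$ lines are not spread. By Hoeffding's inequality, this has probability $e^{-\Omega(G)}$. Thus $q^{t^2}\le e^{-\Omega(G)}$, and $t$ is a constant.
\end{IEEEproof}

\subsection{Correctness}
The rest of the proof is deterministic. Assume (E1)--(E5).

\begin{lemma}\label{lem:beat}
Let $\lambda$ and $\lambda'$ be labelings of a nonempty set of blocks. Suppose that:
\begin{itemize}
\item[(i)] the average of $d(x_{j,\beta},a_{j,\beta})$ on this set is at most $D_j+\delta/2$ for every $j$;
\item[(ii)] outside a fraction $\delta^2/4$ of the blocks, $\lambda(\beta)=u(\beta)$, $\lambda'(\beta)\notin\{u(\beta),\bot\}$, and the tuple $(x_{j,\beta},x_j(\lambda'(\beta),\kappa'),a_{j,\beta},y_{j,\beta})$ is typical for all $j$ and $\kappa'$;
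\item[(iii)] on every route $j$, except possibly one with $D_j>0$, $\lambda'(\beta)$ imitates $(j,\beta)$ for at most a fraction $\delta^2/4$ of the blocks.
\end{itemize}
Then $\lambda$ beats $\lambda'$, and $\lambda'$ does not beat $\lambda$.
\end{lemma}
\begin{IEEEproof}
Take a route that is not the exception in (iii). Outside a fraction $\delta^2/2$ of the blocks, the pair $(\kappa_{j,\beta},a_{j,\beta})$ is feasible. So the average cost is at most $D_j+\delta/2+(\delta^2/2)/\delta=D_j+\delta$. Hence $\lambda$ beats $\lambda'$, using the vector $\Db$.

Suppose that $\lambda'$ beats $\lambda$, using $\Db'$. Since $\Dc$ is separated, some route $j$ separates $\Db$ and $\Db'$ and is not the exception in this comparison. On that route, at most a fraction $\delta(D'_j+\delta)$ of the blocks have cost $1/\delta$. Discard these blocks and those excluded in (ii). At least a fraction $1-\delta(D^*+1)$ remains.

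In each remaining block, take a pair $(\kappa',a')$ that attains $\chi_{j,\beta}(\lambda'(\beta),u(\beta))$, and put $x'=x_j(\lambda'(\beta),\kappa')$. Feasibility applies to every key of $u(\beta)$, including the one that Tx used. So $x_{j,\beta}$ and $x'$ are uncorrelated, and $(x_{j,\beta},x',a',y_{j,\beta})$ is typical. By (ii), $(x_{j,\beta},x',a_{j,\beta},y_{j,\beta})$ is also typical. By (S4), the averages of $d(x_{j,\beta},a_{j,\beta})$ and $d(x',a')$ over these blocks are at most $D_j+\sqrt\delta$ and $D'_j+\sqrt\delta$. This contradicts (S3).
\end{IEEEproof}

\emph{The true seed.} All but $3\theta G$ lines $\ell=\ell_{s,i}$ are regular and have the properties in (E1) and (E4). Take such a line, and let $\bar d_j$ be its average distortion on route $j$. Note that $\bar d_j=0$ if $D_j=0$. By (R1), (S1), convexity and (S2), the score of $u_i$ is at least
\[
\frac1B\sum_j\sum_{\beta\in\ell}\min\{r,c_j(d(x_{j,\beta},a_{j,\beta}))\}-\gamma r
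\ \ge\ \sum_jc_j^r(\bar d_j)-\gamma r\ \ge\ r(1+3\gamma).
\]
So $u_i\in\Lc(\ell)$. Any other member of the list imitates at most one route on $\ell$, and by (R2) that route is attacked. Lemma~\ref{lem:beat} applies on $\ell$ with no blocks excluded. Therefore $\hat u(\ell)=u_i$.

Each slope is involved in at most $2\Delta/\eta$ of the $\Delta G_1$ edges. So at most a fraction $12\theta/\eta\le\eta^2/4$ of the edges are inconsistent, and $s$ is admissible.

\emph{A wrong seed.} Let $s'\ne s$ be admissible. We apply Lemma~\ref{lem:beat} to $\lambda_s$ and $\lambda_{s'}$ on the set of all blocks. Condition (i) holds. For (ii), we exclude the following blocks, whose fractions are shown in parentheses:
\begin{itemize}
\item those on check lines through $s'$ (at most $2\eta$);
\item those on data lines through $s'$ with $\hat u=\bot$ (at most $\eta^2/4$, by admissibility);
\item those on irregular lines through $s'$ (at most $\theta$);
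\item those with $\lambda_{s'}(\beta)=u(\beta)$ (at most $\theta+1/B\le2\theta$, by (E3));
\item those with $\lambda_s(\beta)\ne u(\beta)$ (at most $3\theta$).
\end{itemize}
The total is at most $3\eta\le\delta^2/4$. On the other blocks, (ii) follows from (R1).

For (iii), let $U_j$ be the set of data slopes $i$ for which $\hat u(\ell_{s',i})$ imitates route $j$ on that line. If $D_j=0$, then $|U_j|\le\theta G<\eta G_1$ by (R2). Suppose that $U_j$ and $U_{j'}$, with $j\ne j'$, both have at least $\eta G_1$ elements. Then at least a fraction $\eta^2/2$ of the edges go from $U_j$ to $U_{j'}$. By admissibility, at least a fraction $\eta^2/4>\theta$ of all edges do so and are consistent. These edges are $(j,j')$-forged, which contradicts (E5).

So $|U_j|<\eta G_1$ on every route, except possibly one attacked route. Adding the check lines, at most a fraction $3\eta\le\delta^2/4$ of the blocks are imitated on each of these routes. This proves (iii).

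Thus $\lambda_s$ beats the labeling of every other admissible seed and is beaten by none of them. The scan ends with $s$. At most $3\theta GBrb\le\rho G_1Brb$ bits of the outer codeword are then wrong, and the outer decoder returns the message. \hfill$\blacksquare$

\subsection{Converses}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:up}]
Take codes of rate $R$ with $P_e^{(n)}\to0$, and fix $0<\epsilon<1$. For each $\Db$, consider the following attack. Adversary $j$ computes the type $P_j$ of its word. It then applies, independently to each symbol, a kernel that attains $c_j((1-\epsilon)D_j)$ for this type. If the result would violate \eqref{eq:limit}, it forwards the word unchanged. By Chebyshev's inequality, this has probability $o(1)$, uniformly in the word. So the error probability also tends to zero when this last rule is dropped.

There are polynomially many tuples of types, and $\Dc$ is finite. By Markov's inequality, some tuple of probability at least $n^{-O(1)}$ has conditional error probability $o(1)$ for all $\Db$. Given this tuple, the message has entropy at least $nR-O(\log n)$, and the routes are independent memoryless channels. Fano's inequality and the concavity of mutual information in the input give
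\[
R\le\sum_jc_j((1-\epsilon)D_j)+o(1)\quad\text{for all }\Db\in\Dc.
\]
By convexity, $c_j((1-\epsilon)D_j)\le c_j(D_j)+\epsilon\log|\Xc|$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof that $\Cc=0$ in Corollaries~\ref{cor:bsc} and~\ref{cor:bec}]
Fix a small $\epsilon>0$. Call two codewords \emph{close} if their relative distance is at most $1/2+\epsilon$ on every route. By the Plotkin bound, at most $1+1/(2\epsilon)$ binary words are pairwise at a larger distance. Color each pair that is not close by a route on which it is far. Ramsey's theorem gives a number $J$, independent of $n$, such that any $J$ codewords include a close pair. So two independent outputs $\mathbf X,\mathbf X'$ of the encoder, with independent messages $M,M'$, are close with probability at least $J^{-2}$. The adversaries draw $\mathbf X'$ in advance. Each of them acts only if the two words on its own route are within $1/2+\epsilon$.

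Let $n_a=n_r$. For replacement attacks with $D>1/4$, each adversary outputs a midpoint, rounded if necessary, that depends only on the unordered pair of words. For erasing attacks with $D>1/2$, it erases the positions where the words differ. Both attacks satisfy \eqref{eq:limit} for small $\epsilon$ and large $n$. When the codewords are close, the law of the output is symmetric in $\mathbf X$ and $\mathbf X'$. Hence
\begin{equation}\label{eq:zero}
P_e^{(n)}\ge\tfrac12\left(J^{-2}-\Pr(M=M')\right).
\end{equation}

Now let $2n_a\ge n_r$ and $D>1/2$, with replacement attacks. Split the routes into sets $S$ and $S'$ of size at most $n_a$. In the first attack, the adversaries on $S$ substitute their words of $\mathbf X'$. In the second, those on $S'$ do so. For close codewords, the first attack produces the same modified words as the second attack with $\mathbf X$ and $\mathbf X'$ exchanged. Averaging the two error probabilities again gives \eqref{eq:zero}.

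At any positive rate, the right side of \eqref{eq:zero} stays bounded away from zero.
\end{IEEEproof}

\end{document}
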